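# When Score Averaging Needs No Corrector: Exact Products of Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized diffusion samplers multiply separately noised local densities. They need corrections to follow the resulting path, because noising and multiplication usually do not commute. We ask for which local models the probability flow driven by the average score follows this path exactly. This happens precisely when independent draws from the $n$ models have independent sample mean and sample variance. For identical models, the Geary–Lukacs theorem leaves only Gaussians. We treat heterogeneous models without density or moment assumptions. On the line, the solutions are the common Gaussian smoothings of two families: point masses with at most one suitably centered two-point law, and discrete Gaussians on $n$ interlacing lattices. We prove this classification unconditionally for $n=2$. For every $n$, we prove it when two models coincide, or when a single model is a Gaussian smoothing of a law whose support has a gap. In any dimension, a single smoothing of a boundedly supported law forces all models to be smoothings of laws on mutually orthogonal spheres.

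## I. Introduction

We study *exact prediction* for products of local diffusion models. In the sampler of Shi, Zhu, Chi, and Long [1], each node noises its own distribution, and the network samples the product of the noised densities. An affine predictor moves candidates between noise levels. Langevin corrections then remove the remaining mismatch, at a communication cost for every candidate and every step.

These nodes already track the average of their scores. For a single model, the score defines a probability flow that moves between noise levels without error. For which collections of models does the average score do the same?

Gaussians with a common covariance are one answer. Heterogeneity permits others. For $0<q<1$, let $\vartheta(x)=1+2\sum_{m\ge1}q^{m^2}\cos(mx)$, and give node $i$ a density proportional to
$$e^{-x^2/2}\,\vartheta(x+2\pi i/n). \tag{1}$$
These densities are smooth and positive and can have arbitrarily many modes, yet score averaging is exact for them. Our main results are converses, which show how few such collections exist. The contributions are as follows:

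- We identify exactness with independence of the sample mean and variance. We then prove that, under exactness, an isotropic Gaussian component of one model is shared by all models.
- We classify exact collections in every dimension when one node smooths a boundedly supported law, for example a finite set of records. Nothing is assumed about the other nodes.
- We classify exact collections on the line under any one of three conditions. This determines all independent $X,Y$ for which $X+Y$ and $|X-Y|$ are independent. It also extends the Geary–Lukacs theorem to samples in which only two variables share a law.

## II. Related Work

### A. Composition of diffusion models

The failure of noising to commute with products motivates Markov chain correctors [2] and Feynman–Kac correctors [3]. Razafindralambo et al. [4] show that geometric averaging of centered isotropic Gaussians commutes with noising only for equal variances. Bradley et al. [5] give a sufficient factorization condition for exact composition relative to a base model. Soiffer et al. [6] show that the Feynman–Kac weights are trivial under that condition. Consensus Monte Carlo [7] averages local draws and is exact for Gaussian factors.

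These results give sufficient conditions or analyze parametric families. Ours give necessary and sufficient conditions over nonparametric classes. Our starting point is the latent representation of the product path in [1, Appendix F].

### B. Independence of the sample mean and variance

For identically distributed observations, this independence characterizes the normal law. The theorem is due to Geary [8] and Lukacs [9], and moment assumptions were removed in [10], [11]. Kagan, Laha, and Rohatgi [12] showed that it fails for two observations with different laws. We have not been able to consult their note and claim no priority for two-node examples. We know of no earlier classification of the solutions.

The exactness of (1) is a form of the classical multiplication formula for theta functions. The quadratic form in (11) below is the one that enumerates $n$-core partitions [13]. Theta functions are also known to solve bilinear functional equations related to (12) [14], [15].

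## III. System Model and Problem Formulation

### A. Local factors and the product path

There are $n\ge2$ nodes. Node $i$ holds an arbitrary probability measure $\mu_i$ on $\mathbb R^d$, called its *factor*. We write $\phi_t$ for the density of $\mathcal N(0,tI_d)$. For $s\ge0$, we call $\lambda*\phi_s$ the *$s$-smoothing* of a law $\lambda$, with $\lambda*\phi_0=\lambda$. For $t>0$, define
$$u_i(t,\cdot)=\mu_i*\phi_t,\qquad \pi_t=\frac1{Z(t)}\prod_{i=1}^n u_i(t,\cdot),$$
where $Z(t)$ normalizes the product. Corruption with signal scale $\alpha>0$ and noise deviation $\sigma$ reduces to this form, with $t=\sigma^2/\alpha^2$, after dividing by $\alpha$.

### B. The score-averaging predictor

Substituting the average score into the probability flow of [16] gives
$$\dot x=-\frac1{2n}\sum_{i=1}^n\nabla\log u_i(t,x).$$
The continuity equation for this flow to transport $\pi_t$ is
$$\partial_t\pi_t=\frac1{2n}\Delta\pi_t. \tag{2}$$
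We call the family $(\mu_i)$ **exact** if (2) holds on some nonempty open interval of noise levels. The problem is to determine the exact families.

## IV. A Statistical View of the Problem

### A. Mean–variance criterion

For a tuple $a=(a_1,\dots,a_n)$, set
$$\bar a=\frac1n\sum_i a_i,\qquad V(a)=\sum_i\|a_i-\bar a\|^2.$$
Let $U_i\sim\mu_i$ be independent, and write $V=V(U)$ and $\nu=\operatorname{Law}(\bar U)$.

**Proposition 1 (Exactness criterion).** *The following are equivalent:*

1. *The family is exact.*
2. *$\bar U$ and $V$ are independent.*
3. *$\pi_t=\nu*\phi_{t/n}$ for every $t>0$.*

*Moreover, for any $s\ge0$, the family $(\mu_i*\phi_s)$ is exact if and only if $(\mu_i)$ is exact.*

### B. Two exact families

A family with supports $A_i$ is **spherical** if both of the following hold:

- The difference sets $A_i-A_i$ are mutually orthogonal.
- For some $a\in\prod_iA_i$, each $A_i$ lies on a sphere centered at $(n-1)^{-1}\sum_{l\ne i}a_l$. Radius zero is allowed.

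The probabilities on these supports are unrestricted. On the line, all factors of a spherical family are point masses, with at most one exception. The exception has two atoms, located symmetrically about the mean of the other nodes' points.

A family on the line is a **comb family** if, after relabeling the nodes and applying a common invertible affine map, $\mu_i$ is supported on $i+n\mathbb Z$ and
$$\mu_i(\{k\})\propto e^{-\alpha k^2+\beta k},\qquad k\in i+n\mathbb Z.$$
Here $\alpha>0$ and $\beta\in\mathbb R$ do not depend on $i$. By Poisson summation, (1) is a common smoothing of a comb family.

**Proposition 2 (Sufficiency).** *A family is spherical if and only if $V$ is almost surely constant. Spherical families and comb families are exact.*

*Proof of Propositions 1 and 2.* See Appendix A.

## V. Theoretical Results

### A. Assumptions

The following assumptions are used separately.

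**Assumption 1 (One bounded model).** Some factor is the $s$-smoothing of a boundedly supported law, for some $s\ge0$.

**Assumption 2 (Models on the line).** We have $d=1$, and at least one of the following holds:

- (a) Some factor is the $s$-smoothing, for some $s\ge0$, of a law whose support is not all of $\mathbb R$.
- (b) Two nodes have the same factor.
- (c) $n=2$.

Condition (a) holds if even one factor is Gaussian, is a Gaussian kernel estimate, or is supported on a lattice or a half-line.

### B. Rigidity and classification

We first show that a node's Gaussian component propagates to the whole network. This is why an assumption on one factor suffices.

**Theorem 1 (Shared Gaussian component).** *Let $(\mu_i)$ be an exact family on $\mathbb R^d$. If one factor is an $s$-smoothing, then $\mu_i=\lambda_i*\phi_s$ for every $i$, where $(\lambda_i)$ is an exact family of probability measures.*

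*Proof.* See Appendix B.

After removing this component, we can determine the supports and the weights.

**Theorem 2 (Classification with one bounded model).** *Under Assumption 1, the family is exact if and only if it is the $s$-smoothing of a spherical family.*

*Proof.* See Appendix C.

**Theorem 3 (Classification on the line).** *Under Assumption 2, the family is exact if and only if, for some $s\ge0$, it is the $s$-smoothing of a spherical family or of a comb family.*

*Proof.* See Appendix D.

*Remark 1 (Statistical content).* Case (c) lists all independent real $X,Y$ for which $X+Y$ and $|X-Y|$ are independent. Case (b) contains the Geary–Lukacs theorem, since the only listed families with identical factors are smoothed point masses.

*Remark 2 (What remains open).* On the line, we do not settle $n\ge3$ when the factors are pairwise distinct and none satisfies (a). For $d\ge2$, products of exact families on orthogonal subspaces are exact. We do not know whether products of the listed families exhaust the solutions outside Assumption 1.

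### C. Consequences for decentralized sampling

The next result covers predictors with a different gain, as well as affine predictors such as moment calibration.

**Theorem 4 (Limits of prediction).**

1. *Suppose all factors have bounded support and at least one has a density. Then $\partial_t\pi_t=\frac12g(t)\Delta\pi_t$ fails on every open interval, for every continuous gain $g$.*
2. *For arbitrary factors, every $\pi_t$ is an affine image of $\pi_1$ if and only if every factor is Gaussian, possibly degenerate.*

*Proof.* See Appendix E.

*Remark 3 (Communication).* For the bounded-domain densities of [1], neither type of predictor follows the whole path. For an exact family, Proposition 1(3) says that the average of independent draws from the local noised models has law $\pi_t$. One network average per candidate then suffices, even for the multimodal factors (1).

## VI. Conclusion

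Score averaging follows the product path exactly when the local models have independent sample mean and variance. Under the stated assumptions, the solutions are Gaussian smoothings of laws on orthogonal spheres or of interlacing discrete Gaussians. The classification is unconditional for two nodes on the line. In every dimension, it covers all networks in which some node smooths a bounded set of records.

## Appendix A. Analytical Preliminaries

We use the identities
$$\sum_i\|a_i-x\|^2=V(a)+n\|\bar a-x\|^2, \tag{3}$$
$$V(a+\delta)-V(a)=2\sum_i\langle a_i-\bar a,\delta_i\rangle+\sum_i\|\delta_i\|^2-\frac1n\Big\|\sum_i\delta_i\Big\|^2. \tag{4}$$

We also use Widder's theorem [17], which holds in every dimension [18]. It states that a nonnegative classical solution of $\partial_tu=\frac12\Delta u$ on $I\times\mathbb R^d$, with $I$ an open interval, satisfies $u(t,\cdot)=u(t',\cdot)*\phi_{t-t'}$ for all $t'<t$ in $I$.

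### A. Proof of Proposition 1

By (3), as in [1],
$$\pi_t=\nu_t*\phi_{t/n},\qquad \nu_t(E)=\frac{\mathbb E[\mathbf 1_E(\bar U)e^{-V/(2t)}]}{\mathbb E\,e^{-V/(2t)}}. \tag{5}$$
Independence gives $\nu_t=\nu$, hence statement 3. Statement 3 implies (2).

Conversely, suppose (2) holds on an interval. Widder's theorem gives $\nu_t*\phi_{t/n}=\nu_{t'}*\phi_{t/n}$ for $t'<t$ in that interval. Taking Fourier transforms shows that $\nu_t$ equals a fixed law $\nu_*$ there. For each Borel set $E$, the function
$$t\mapsto\mathbb E\big[(\mathbf 1_E(\bar U)-\nu_*(E))e^{-V/(2t)}\big]$$
therefore vanishes on an interval. Uniqueness of Laplace transforms gives $\mathbb P(\bar U\in E,V\in F)=\nu_*(E)\mathbb P(V\in F)$ for all Borel $F$, which is independence.

A common smoothing only shifts $t$, so the last assertion follows. ∎

### B. Proof of Proposition 2

By continuity, $V$ is almost surely constant exactly when it is constant on $\prod_iA_i$. By (4), its mixed difference in coordinates $i\ne l$ is $-2\langle\delta_i,\delta_l\rangle/n$. Thus orthogonality is equivalent to $V$ being a sum of functions of single coordinates on $\prod_iA_i$. As a function of $a_i$ alone,
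$$V(a)=\frac{n-1}n\Big\|a_i-\frac1{n-1}\sum_{l\ne i}a_l\Big\|^2+\text{const}.$$
Hence the sphere condition says that each of these functions is constant. This proves the first claim, and a constant is independent of $\bar U$.

For a comb family, tuples correspond bijectively to complete residue systems modulo $n$. Their means lie in $(n-1)/2+\mathbb Z$, and their probabilities are proportional to
$$e^{-\alpha V(a)}\,e^{-n\alpha\bar a^2+n\beta\bar a}.$$
Adding one to every element is a bijection of complete residue systems. It preserves $V$ and increases the mean by one. The number of tuples with given $(\bar a,V)$ therefore does not depend on $\bar a$, and the joint law factors. ∎

### C. Supports and analytic extension

Let $B=\operatorname{supp}\nu$, let $\mathcal V$ be the support of $V$, and put $v_0=\min\mathcal V$. From now on, *tuple* means an element of $\prod_iA_i$.

**Lemma 1 (Product support).** *For an exact family, the pairs $(\bar a,V(a))$ over all tuples form exactly the set $B\times\mathcal V$. If $V$ is not constant, every point of $B$ is the midpoint of two other points of $B$.*

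*Proof.* The continuous map $a\mapsto(\bar a,V(a))$ is proper by (3). Its image on $\prod_iA_i$ is therefore closed and equals the support of $(\bar U,V)$. By independence, this support is $B\times\mathcal V$.

If $\mathcal V$ has at least two points, each $b\in B$ is the mean of two different tuples $a,a'$. Choose $i$ with $a_i\ne a_i'$. Exchanging these coordinates gives tuples with means $b\pm(a_i'-a_i)/n$. ∎

Write $\mathrm j^2=-1$ and $w(t,\cdot)=\nu*\phi_{t/n}$. Each $u_i$ is analytic in $t>0$ and extends to an entire function of $z\in\mathbb C^d$, with
$$|u_i(t,x+\mathrm jy)|\le(2\pi t)^{-d/2}e^{\|y\|^2/(2t)}. \tag{6}$$
For an exact family, Proposition 1 and analytic continuation give
$$\prod_iu_i(t,z)=Z(t)\,w(t,z),\qquad t>0,\ z\in\mathbb C^d. \tag{7}$$

If $u_i(1,\cdot)$ has no complex zeros, then (6) forces its logarithm to be a polynomial of degree at most two. In that case $\mu_i$ is Gaussian, possibly degenerate.

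## Appendix B. Proof of Theorem 1

Steps 1–3 prove the following claim. If the family is exact and $\nu=\nu'*\phi_\tau$ for a law $\nu'$ and some $\tau>0$, then all factors are smoothings with a common positive variance.

**Step 1: A growth rate independent of the noise level.** The function $w(t,\cdot)=\nu'*\phi_{\tau+t/n}$ is now defined for $t>-n\tau$ and is positive on $\mathbb R^d$. There is a constant $C\ge1$ such that, for all $0<t\le1$,
$$|w(t,x+\mathrm jy)|\le Ce^{C\|y\|^2},\qquad w(t,x)\ge C^{-1}e^{-C\|x\|^2}. \tag{8}$$
For the lower bound, restrict $\nu'$ to a ball of mass at least $1/2$.

Fix such a $t$, a node $i$, and $x,y\in\mathbb R^d$. The function $f(\zeta)=u_i(t,x+\zeta y)$ is entire of order at most two and is positive on $\mathbb R$. With zeros $\zeta_k$ listed by multiplicity, Hadamard's factorization reads
$$f(\zeta)=f(0)\,e^{c_1\zeta+c_2\zeta^2}\prod_k(1-\zeta/\zeta_k)\,e^{\zeta/\zeta_k+\zeta^2/(2\zeta_k^2)}.$$
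Multiplying over the fourth roots of unity cancels all the exponentials:
$$f(1)f(-1)\,|f(\mathrm j)|^2=f(0)^4\prod_k(1-\zeta_k^{-4}). \tag{9}$$

By (7), the $\zeta_k$ are among the zeros of $\zeta\mapsto w(t,x+\zeta y)$, counting multiplicity. Jensen's formula and (8) give, for every $\rho>0$,
$$\sum_k\log^+\frac{\rho}{|\zeta_k|}\le2\log C+C\|x\|^2+C\rho^2\|y\|^2.$$
Next we use the identity
$$\log(1+v^4)=\int_0^\infty\log^+(\rho v)\,\frac{16\rho^3}{(1+\rho^4)^2}\,d\rho,\qquad v>0,$$
whose two sides have the same derivative and vanish as $v\to0$. The weight has finite mass and finite second moment. Hence
$$\sum_k\log(1+|\zeta_k|^{-4})\le C'(1+\|x\|^2+\|y\|^2),$$
with $C'$ independent of $t$.

Finally, (6) and (7) give
$$f(0)\le(2\pi t)^{-d/2},\qquad f(\pm1)\ge Z(t)(2\pi t)^{d(n-1)/2}\,w(t,x\pm y).$$
Substituting these estimates and (8) into (9) yields
$$|u_i(t,z)|\le C_t\,e^{K\|z\|^2},\qquad 0<t\le1,\ z\in\mathbb C^d. \tag{10}$$
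The prefactor $C_t$ may depend on $t$, but $K>0$ does not.

**Step 2: Continuation below zero noise.** Choose $0<t_0<\min\{1,1/(4K)\}$, and let $G\sim\mathcal N(0,I_d)$. By (10), $\mathbb E\,u_i(t_0,z+\sigma G)$ is holomorphic in $(\sigma,z)$ for $|\sigma|^2<1/(4K)$. It is even in $\sigma$, so it is holomorphic in $h=\sigma^2$. For $h\ge0$, it equals $u_i(t_0+h,z)$.

Thus each $u_i$ extends analytically to $t>-\epsilon$, where
$$\epsilon=\min\{1/(4K)-t_0,\ n\tau\}>0.$$
By analyticity, the extensions solve the heat equation, are real for real arguments, and satisfy
$$w(t,0)\prod_iu_i(t,z)=w(t,z)\prod_iu_i(t,0).$$

**Step 3: Positivity.** Suppose some $u_l(t,x)$ vanishes, with $t>-\epsilon$ and $x$ real. Since $w(t,x)>0$, the last identity gives $\prod_iu_i(t,0)=0$. Since $w(t,0)>0$, it then gives $\prod_iu_i(t,\cdot)\equiv0$. One of the entire functions $u_i(t,\cdot)$ is therefore identically zero. The heat equation makes all its time derivatives vanish at $t$, so $u_i\equiv0$, a contradiction.

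All the extensions are consequently positive. Widder's theorem gives
$$\mu_i*\phi_1=u_i(-\epsilon/2,\cdot)*\phi_{1+\epsilon/2}.$$
Integration shows that $u_i(-\epsilon/2,\cdot)$ is a probability density. Cancelling $\phi_1$ by Fourier transform shows that $\mu_i$ is its $(\epsilon/2)$-smoothing. This proves the claim.

**Step 4: Removing the whole component.** Let $s_*$ be the supremum of those $s'\in[0,s]$ for which every factor is an $s'$-smoothing. Lévy's continuity theorem, applied to $\widehat\mu_i(\xi)e^{s'\|\xi\|^2/2}$, shows that the supremum is attained. Write $\mu_i=\lambda_i*\phi_{s_*}$. The family $(\lambda_i)$ is exact by Proposition 1.

If $s_*<s$, one $\lambda_i$ is an $(s-s_*)$-smoothing. The mean of independent draws from $(\lambda_i)$ then has a Gaussian component of variance $(s-s_*)/n^2$. The claim contradicts the maximality of $s_*$. Hence $s_*=s$. ∎

## Appendix C. Proof of Theorem 2

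Propositions 1 and 2 give sufficiency. For necessity, Theorem 1 lets us assume that $s=0$ and $A_1$ is bounded.

By Lemma 1, each $b\in B$ is the mean of a tuple with $V(a)=v_0$. Thus $\|b-a_1\|^2\le v_0$, and $B$ is compact. A point of largest norm in $B$ is not the midpoint of two other points of $B$. By Lemma 1, $V$ is constant, so the family is spherical by Proposition 2. ∎

## Appendix D. Proof of Theorem 3

Propositions 1 and 2 again give sufficiency. Assume that the family is exact.

### A. One factor has a gap

By Theorem 1, we may assume that $A_1\ne\mathbb R$. If $V$ is constant, the family is spherical. We assume that $V$ is not constant and show that the family is a comb family.

**Step 1: Positive minimum dispersion.** By Lemma 1, the closed set $B$ has no least or greatest element, so it is unbounded in both directions.

Suppose $v_0=0$. Then $(b,\dots,b)$ is a tuple for every $b\in B$, so $B\subseteq A_i$ for all $i$. For $b<b'$ in $B$, the tuple $(b',b,\dots,b)$ has mean strictly between $b$ and $b'$. The closed set $B$ therefore has no gaps, which gives $A_1\supseteq B=\mathbb R$. This is a contradiction, so $v_0>0$.

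**Step 2: Nearest points.** Call a tuple *minimal* if $V(a)=v_0$. Minimize both sides of (3) over tuples and use Lemma 1. For every $x\in\mathbb R$, this gives:

> $(\ast)$ Each $a_i$ is a nearest point of $A_i$ to $x$ if and only if $a$ is minimal and $\bar a$ is a nearest point of $B$ to $x$.

For $x=b\in B$, all choices of nearest points have mean $b$. Each $A_i$ therefore has a unique nearest point $a_i(b)$, and $a(b)$ is the unique minimal tuple with mean $b$.

We claim that $b$ is isolated in $B$. Let $J=\{i:a_i(b)=b\}$. Since $v_0>0$, we have $|J|<n$. For $i\notin J$, the point $b$ lies in a gap of $A_i$ and has a unique nearest endpoint. Hence $a_i(b')=a_i(b)$ for all $b'\in B$ close to $b$.

For such $b'$, the difference $\delta=a(b')-a(b)$ is supported on $J$. The linear term in (4) vanishes, and Cauchy–Schwarz gives
$$0=\sum_i\delta_i^2-\frac1n\Big(\sum_i\delta_i\Big)^2\ge\Big(1-\frac{|J|}n\Big)\sum_i\delta_i^2.$$
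Thus $b'=b$. We can therefore list $B$ as an increasing sequence $(b_k)_{k\in\mathbb Z}$.

**Step 3: Equal steps.** Put $x_k=(b_k+b_{k+1})/2$ and $h_k=n(b_{k+1}-b_k)$. By $(\ast)$, the product of the nearest-point sets at $x_k$ has exactly two elements, $a(b_k)$ and $a(b_{k+1})$. These tuples therefore differ in exactly one coordinate $i_k$, which moves from $x_k-h_k/2$ to $x_k+h_k/2$. We call this *move $k$*.

The other coordinates sum to $nb_k-x_k+h_k/2=(n-1)x_k$. Hence $i_{k+1}\ne i_k$, because equality would give $x_{k+1}=x_k$.

We may thus apply move $k+1$ to $a(b_k)$ without applying move $k$. The resulting tuple has mean $b_k+h_{k+1}/n$, strictly between $b_k$ and $b_{k+2}$. This mean must be $b_{k+1}$, so $h_{k+1}=h_k$.

**Step 4: Interlacing lattices.** After a common affine map, $h_k=n$ and move $k$ takes a coordinate from $k$ to $k+n$. Every coordinate of $a(b_k)$ stays within $\sqrt{v_0}$ of $b_k$, so every coordinate keeps moving. The next move of coordinate $i_k$ starts at $k+n$, and is therefore move $k+n$.

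The nodes thus move cyclically, and the entries of $a(b_k)$ are $k,\dots,k+n-1$. By $(\ast)$ with $x\in A_i$, every point of $A_i$ occurs as the $i$th coordinate of a minimal tuple. After relabeling, $A_i=i+n\mathbb Z$.

**Step 5: Gaussian weights.** Let $p(k)>0$ be the mass of $k$ under the factor supported on its residue class. Any other tuple with mean $b_k$ arises by adding $n\delta_l$ to the entry $k+l$, for $0\le l<n$. Here $\delta$ is a nonzero integer vector with zero sum. By (4), $V$ increases by
$$n\sum_{l=0}^{n-1}\big[n\delta_l^2+(2l-n+1)\delta_l\big]. \tag{11}$$

Each bracket with $\delta_l\ne0$ is at least one. It equals one only for $(l,\delta_l)=(0,1)$ or $(n-1,-1)$. At least two entries of $\delta$ are nonzero. So exactly one tuple with mean $b_k$ has $V=v_0+2n$: it replaces $k$ by $k+n$ and $k+n-1$ by $k-1$. Independence gives
$$\frac{p(k+n)\,p(k-1)}{p(k)\,p(k+n-1)}=\frac{\mathbb P(V=v_0+2n)}{\mathbb P(V=v_0)}=:e^{-2n\alpha}$$
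for every $k$.

It follows that $\log p(k)-\log p(k-1)+2\alpha k$ has period $n$. Summation gives
$$\log p(k)=-\alpha k^2+\beta k+c(k),$$
where $c$ has period $n$. Summability in both directions forces $\alpha>0$. This is a comb family.

### B. Two factors coincide

Let $\mu_1=\mu_2$, and suppose that $u_1(t,\cdot)$ has a complex zero for some $t>0$. By (7), every such zero is a multiple zero of $w(t,\cdot)$. Among all these zeros and all $t>0$, choose $(t_0,z_0)$ for which the multiplicity $m\ge2$ in $w$ is least.

By Hurwitz's theorem, for $t$ near $t_0$, a small disc around $z_0$ contains exactly $m$ zeros of $w(t,\cdot)$ and at least one zero of $u_1(t,\cdot)$. By minimality, the $m$ zeros coincide at one point $\zeta(t)$. This point is a simple zero of $\partial_z^{m-1}w$, so $\zeta$ is differentiable.

Differentiating $\partial_z^{m-2}w(t,\zeta(t))=0$ and using the heat equation gives
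$$\frac1{2n}\partial_z^mw+\zeta'\,\partial_z^{m-1}w=0.$$
The second term vanishes and the first does not, a contradiction.

Thus $u_1(1,\cdot)$ has no zeros, and $\mu_1$ is a smoothed point mass. Case (a) applies.

### C. Two nodes

Set $f=u_1(1,\cdot)$ and $g=u_2(1,\cdot)$. This pair is exact. It suffices to show that $f$ or $g$ satisfies (a). Indeed, we then have $\mu_i*\phi_1=\lambda_i*\phi_s$ for one of the listed discrete families. Necessarily $s\ge1$, since otherwise $\lambda_i$ would have a density. Hence $\mu_i=\lambda_i*\phi_{s-1}$.

**Step 1: A differential equation.** For independent $X\sim f$ and $Y\sim g$, the variables $(X+Y)/2$ and $|X-Y|/2$ are independent. Their joint density is continuous, so it factors everywhere. Comparing with $y=0$ gives
$$f(x+y)g(x-y)+f(x-y)g(x+y)=2f(x)g(x)H(y) \tag{12}$$
for some function $H$.

Put $W=\log(fg)$ and $r=(\log(f/g))'$. Expanding (12) in $y$ gives
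$$\log H(y)=\frac{W''+r^2}{2}\,y^2+\frac{W''''+4rr''-2r^4}{24}\,y^4+O(y^6).$$
Both coefficients are constant in $x$. Hence
$$W''=c_1-r^2,\qquad rr''-(r')^2-r^4=c_2. \tag{13}$$

The functions $e^{x^2/2}f$ and $e^{x^2/2}g$ are Laplace transforms of positive measures, so they are log-convex. Thus $W''\ge-2$, and $r$ is bounded. If $r$ is constant, (13) shows that $f$ and $g$ are Gaussian, and (a) holds.

**Step 2: Bounded orbits.** Suppose $r$ is not constant. Differentiating the second equation in (13) gives $(r''/r)'=4rr'$ wherever $r\ne0$. By analyticity, there are constants $\kappa,\gamma$ such that, on all of $\mathbb R$,
$$r''=2r^3+\kappa r,\qquad (r')^2=r^4+\kappa r^2+\gamma.$$

The infimum and supremum of $r$ are roots of this quartic. The quartic is positive between them, since an interior root would be a multiple root and hence an equilibrium, which $r$ cannot reach. An even monic quartic is positive between consecutive real roots only when those roots are $\pm a$ and
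$$(r')^2=(a^2-r^2)(b^2-r^2),\qquad 0<a\le b.$$

If $a=b$, then $r'=\pm(a^2-r^2)$ with a fixed sign. By (13), $W''\mp r'$ is constant. So $g$ or $f$ is Gaussian, and (a) holds.

If $a<b$, then $r$ oscillates between the simple roots $\pm a$ with some period $T$. Since the equation is odd, $r(x+T/2)=-r(x)$. Rescale so that $T=2\pi$. Then $W''$ has period $\pi$, and we can write
$$W=2Q+2\omega,\qquad \log(f/g)=2\chi+\text{const},$$
where $Q$ is quadratic, $\omega(x+\pi)=\omega(x)$, and $\chi(x+\pi)=-\chi(x)$. With $F=e^{\omega+\chi}$, we obtain
$$f(x)\propto e^{Q(x)}F(x),\qquad g(x)\propto e^{Q(x)}F(x+\pi).$$
Integrability forces $Q$ to be strictly concave.

**Step 3: Fourier coefficients.** Normalize $F(x)=\sum_m\gamma_me^{\mathrm jmx}$ so that $\gamma_0=1$. The expression $Q(x+y)+Q(x-y)-2Q(x)$ depends only on $y$. Therefore (12) also holds for the pair $F,F(\cdot+\pi)$, with a different $H$.

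The coefficient of $e^{2\mathrm jmx+2\mathrm jly}$ on its left side is $2(-1)^{m+l}\gamma_{m+l}\gamma_{m-l}$. The right side factors, so this array has rank one. Comparison with $l=0$ and $m=0$ gives
$$\gamma_{m+l}\,\gamma_{m-l}=\gamma_m^2\,|\gamma_l|^2.$$

Thus $\{m:\gamma_m\ne0\}$ is a subgroup $L\mathbb Z$, with $L\ge1$ because $F$ is not constant. After translating $x$, we have $\gamma_L=q>0$. Positivity of $F$ gives $q<1$. The recurrence with $l=L$ now gives $\gamma_{mL}=q^{m^2}$.

By Poisson summation, $F$ is proportional to a sum of equal-variance Gaussian densities centered on an arithmetic progression. Multiplication by $e^Q$ produces a positive mixture of equal-variance Gaussians centered on another progression. Hence $f$ satisfies (a), which completes the proof of Theorem 3. ∎

## Appendix E. Proof of Theorem 4

**Step 1: Arbitrary gain.** Suppose the equation in part 1 holds on an interval. The density $\pi_t$ and its derivatives have Gaussian decay, locally uniformly in $t$, so we may take Fourier transforms. By (5), for any $t,t'$ in the interval there is a real $h$ with
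$$\widehat\nu_t(\xi)=\widehat\nu_{t'}(\xi)\,e^{-h\|\xi\|^2/2}.$$
Both laws have bounded support, so neither is a smoothing of the other with positive variance. Thus $h=0$, and the family is exact. By Theorem 2, every factor is supported on a sphere. This contradicts the existence of a density.

**Step 2: Affine prediction.** Gaussian factors give a nondegenerate Gaussian at every level, and such laws are affine images of one another.

For the converse, we use convergence of types [19]. Suppose affine images of a fixed law converge weakly, and neither that law nor the limit is supported on a hyperplane. Then the limit is an invertible affine image of that law.

By (5), $\nu_t\to\nu$ as $t\to\infty$. Hence $\pi_t$, rescaled by $t^{-1/2}$, converges to $\mathcal N(0,I_d/n)$. If every $\pi_t$ is an affine image of $\pi_1$, then $\pi_1$ is Gaussian. The product $\prod_iu_i(1,\cdot)$ then has no complex zeros, so every factor is Gaussian by Appendix A-C. ∎
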